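# Horizon-Free and Variance-Dependent Regret for Latent MDPs without Context in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in Latent Markov Decision Processes (LMDPs) when the context is never revealed and no separation between contexts is assumed. We give an algorithm with regret $\sqrt{\mathsf{Var}^\star\kappa MK}+\kappa M$ over $K$ episodes, where $M$ is the number of contexts and $\mathsf{Var}^\star$ is the largest variance of the return. The factor $\kappa$ does not depend on $M$ and is polylogarithmic in $K$ and the horizon $H$. On any fixed state and action space, every LMDP is therefore learnable at the horizon-free rate $\widetilde O(\sqrt{\mathsf{Var}^\star MK})$. This rate was previously known only with context in hindsight; without it, the best published sample complexity scales as $H^{O(M)}$.

For $S$ states and $A$ actions, $\kappa$ is governed by the size $d\le SA$ of the largest dependent cluster of transition rows. If $d$ and the transition degree are constant, then $\kappa=\widetilde O((SA)^d)$. A lower bound shows that $\sqrt M$ and $(SA)^{d/2}$ are each optimal, and that $\kappa$ must be exponential in $S$ in general. The main step shows that the Bayes predictor of an arbitrary LMDP is holomorphic on long, thin cells of the space of transition counts, and that each context visits only polylogarithmically many cells.

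## 1 Introduction

In a Markov Decision Process (MDP), the agent sees everything that determines the next transition. In a Latent MDP (LMDP), one of $M$ MDPs is drawn at the start of each episode, and its index, the *context*, is hidden. A good policy has to infer the context while acting, so it depends on the history.

The sharpest guarantees for LMDPs assume *context in hindsight*: the index is announced when the episode ends. Under this assumption, Zhou, Wang and Du (2023) proved the regret bound
$$\widetilde O\big(\sqrt{\mathsf{Var}^\star M\Gamma SAK}+MS^2A\big),$$
where $\Gamma$ is the maximum transition degree. This bound is logarithmic in $H$, shrinks with the variance, and grows only as $\sqrt M$. Its proof uses the announced labels to estimate each MDP separately.

Much less is known without labels. Kwon et al. (2021) showed that about $(SA/M)^M$ episodes can be necessary. Kwon et al. (2024) showed that $(MSAH)^{O(M)}/\varepsilon^2$ episodes suffice, up to logarithms, to find an $\varepsilon$-optimal policy. This gives regret of order $K^{2/3}$. One can obtain $\sqrt K$ regret by adding all within-episode transition counts to the state, but that costs a factor $H^{O(\Gamma SA)}$.

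These bounds leave three questions about learning without hindsight. ① Can the regret still be horizon-free and variance-dependent? ② Can it still grow as $\sqrt M$? ③ Which feature of an LMDP makes the missing labels expensive?

We answer the first two affirmatively. For the third, we identify a parameter that determines the exponent of $SA$.

### 1.1 Main contributions and technical novelties

• **A measure of dependence for LMDPs.** Drawing a context makes the transition rows random. The *coupling number* $d$ is the smallest cluster size at which the rows split into independent clusters (Section 4). Every LMDP has $d\le SA$, so this imposes no restriction.

• **Horizon-free regret without hindsight.** We prove the regret bound $\sqrt{\mathsf{Var}^\star\kappa MK}+\kappa M$ with
$$\kappa=\binom{SA}{d}(d\Gamma\iota)^{O(d\Gamma)},$$
where $\iota$ is a logarithmic term. The algorithm knows neither $M$ nor the mixing weights. To our knowledge, this is the first horizon-free regret bound for LMDPs that needs neither hindsight nor separation.

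We do not estimate the individual MDPs, which need not be identifiable. We learn the law of the next outcome as a function of the counts collected in the current episode. We show that this function is holomorphic on a cell that extends a distance of about $N$ along a count vector of total $N$, and about $\sqrt N$ across it, up to logarithms. Three consequences give the theorem.

1. Polynomials of logarithmic degree are accurate on each cell. This preserves the rate $\sqrt K$.
2. The counts of one context stay near a ray, so they meet only polylogarithmically many cells. This removes the powers of $H$.
3. Each cell can be tested separately, with a threshold independent of $M$. Hence $M$ enters only once, through the number of visited cells.

• **A regret lower bound.** One family of instances shows that $\sqrt{\mathsf{Var}^\star MK}$ is unavoidable with eight states and two actions, that the factor $(SA)^{d/2}$ is necessary, and that $\kappa\ge2^{\Omega(S)}$ for unrestricted LMDPs.

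## 2 Related Works

**LMDPs.** Context in hindsight was introduced by Kwon et al. (2021) and extended to POMDPs by Lee et al. (2023). Other work replaces it by separation (Chen et al., 2024) or by shared transitions (Kwon et al., 2023). The closest results to ours are those of Zhou, Wang and Du (2023) and Kwon et al. (2024). The latter remains the stronger sample complexity bound when $M$ and $H$ are small and $d$ is large.

**Regret analysis for MDPs.** Horizon-free guarantees were developed by Wang et al. (2020) and Zhang et al. (2021); see Zhou et al. (2026) for recent progress. Zanette and Brunskill (2019) gave variance-dependent bounds. Our algorithm is a localized form of optimistic maximum likelihood (Liu et al., 2022). The route from Hellinger estimates to horizon-free, variance-dependent regret follows Wang et al. (2025), and we use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Comparing two candidate scopes on their union is an idea from factored MDPs (Strehl et al., 2007; Rosenberg and Mansour, 2021).

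**Empirical Bayes.** Using counts as states is standard in Bayes-adaptive MDPs (Duff, 2002). Learning a Bayes rule without recovering the prior goes back to Robbins (1956). Regularized Bayes rules and local polynomial approximation of mixtures appear in Jiang and Zhang (2009) and Han et al. (2018). In our problem the policy chooses the number of observations, anywhere up to $H$, so the approximation must also hold as that number varies. This is the purpose of the long cells.

## 3 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and call $z=(s,a)$ a *pair*. Rewards lie in a known finite subset of $[0,1]$. An *outcome* consists of a reward and a next state, and $\mathcal O$ is the set of outcomes, with $|\mathcal O|\ge2$. For a confidence parameter $\delta\in(0,1)$, set
$$\zeta=\frac{\delta}{8SA|\mathcal O|HK},\qquad \iota=\ln(1/\zeta).$$
The notation $\widetilde O$ hides powers of $\iota$ whose degree may depend on $d$ and $\Gamma$.

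### 3.1 Latent Markov Decision Process

Context $m\in[M]$ has weight $w_m$ and, for each pair $z$, a *row* $P_m(\cdot|z)$. A row is a distribution on $\mathcal O$ with support of size at most $\Gamma$. Each episode draws a fresh $m\sim w$ and runs for $H$ steps from a fixed initial state. A random initial state can be modeled by one extra transition, which counts toward $\Gamma$ and $d$.

The weights, the rows and $M$ are unknown. The agent never observes $m$.

**Conditions on rewards.** The rewards of an episode sum to at most $1$ almost surely. We define the return as $R=\min\{1,\sum_tr_t\}$, so that it is bounded on all trajectories.

### 3.2 Bits and angles

Fix a binary tree with leaf set $\mathcal O$ and depth $\ell=\lceil\log_2|\mathcal O|\rceil$, in which every inner vertex has two children. Each outcome is read from the root as at most $\ell$ bits.

A *node* $u=(z,v)$ consists of a pair and an inner vertex. A *query* $x=(h,u)$ is the situation in which $z$ has been played after history $h$ and the bits read so far lead to $v$.

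An *angle function* $\theta$ maps queries to $[0,\pi/2]$. It defines an environment in which the next bit is $1$ with probability $\sin^2\theta(x)$. We write $V^\pi_\theta$ for the expected return of a policy $\pi$ in that environment.

### 3.3 Performance measure

Let $\Pi$ be any fixed class of deterministic history-dependent policies, for example all of them. Let $V^\pi$ and $\mathsf{Var}^\pi$ be the mean and variance of $R$ in the true LMDP. As in Zhou, Wang and Du (2023), set
$$V^\star=\max_{\pi\in\Pi}V^\pi,\qquad \mathsf{Var}^\star=\max_{\pi\in\Pi}\mathsf{Var}^\pi,\qquad \mathsf{Regret}(K)=\sum_{k=1}^K(V^\star-V^{\pi^k}),$$
where $\pi^k$ is the policy played in episode $k$.

## 4 Coupling for LMDPs

**Definition 1.** An LMDP has *coupling number at most $d$* if its pairs can be partitioned into clusters $C$ of size at most $d$ such that, for $m\sim w$, the tuples $(P_m(\cdot|z))_{z\in C}$ are mutually independent.

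The choice $d=SA$ is always valid. If only $d\ge1$ rows vary with the context, the coupling number is at most $d$, because each remaining row can form its own cluster. The agent is given $d\in[SA]$ and $\Gamma$, but not the partition.

Our bound holds with the following quantity in place of $M$.

**Definition 2.** The *effective number of contexts* $\overline M$ is the least integer with the following property. For every set of at most $2d$ pairs, the contexts split into at most $\overline M$ classes. Any two contexts $m,m'$ of one class have, at each pair $z$ of the set, rows with equal supports and
$$\max_o\Big|\sqrt{P_m(o|z)}-\sqrt{P_{m'}(o|z)}\Big|\le H^{-1/2}.$$

Clearly $\overline M\le M$. As an example, take a maze whose doors are independently open or closed, where different doors affect disjoint sets of $O(1)$ rows. Then $d$ and $\overline M$ are constants, although $M$ is exponential in the number of doors.

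## 5 Main Algorithm and Results

**Theorem 3.** There is an absolute constant $c$ such that, in every LMDP with coupling number at most $d$, Algorithm 1 satisfies
$$\mathsf{Regret}(K)\le\sqrt{\mathsf{Var}^\star\,\kappa\,\overline M\,K}+\kappa\overline M,\qquad \kappa=\binom{SA}{d}(d\Gamma\iota)^{c\,d\Gamma},$$
with probability at least $1-5\delta$.

Two special cases are the main ones.

① For fixed $S$, $A$ and $\Gamma$, take $d=SA$. Every LMDP then has regret $\widetilde O(\sqrt{\mathsf{Var}^\star MK}+M)$. With deterministic rewards, $\Gamma\le S$ is automatic.

② For fixed $d$ and $\Gamma$, the regret is $\widetilde O(\sqrt{\mathsf{Var}^\star M(SA)^dK}+M(SA)^d)$.

The algorithm uses the parameters
$$L=3d\Gamma\iota,\qquad \gamma=\frac1{600L},\qquad D=\lceil\log_2(3/\zeta)\rceil,\qquad Q=(D+1)^{2d\Gamma}.$$

### 5.1 Cells and features

Let $n_z(h)\in\mathbb N^{\mathcal O}$ count the outcomes seen at $z$ in the within-episode history $h$. Let $\mathcal N$ be the set of count vectors with total at most $H$ and at most $\Gamma$ nonzero entries. In the true LMDP, all counts lie in $\mathcal N$. Also,
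$$2|\mathcal N|\le(4H|\mathcal O|)^\Gamma\le\zeta^{-\Gamma}.\tag{1}$$

Consider $n\in\mathcal N$ with total $N\ge1$. Let $\overline N$ be the largest integer power of $1+\gamma$ that is at most $N$, and set
$$\rho(o)=\sqrt{\overline N\,n(o)/N}.$$
Two such vectors belong to the same *cell* if they have the same support, the same $\overline N$, and the same values $\lfloor\rho(o)/\gamma\rfloor$. Fix one member of each cell as its *center*.

**Lemma 4.** Let $n'$ lie in a cell with center $n$, and let $N'$ and $N$ be their totals. Define coordinates $y_0$ and $(y_o)_{o:\,n(o)>0}$ by
$$N'=(1+3\gamma y_0)N,\qquad n'(o)=(1+3\gamma y_0)\,n(o)+3\gamma y_o\sqrt{n(o)}.$$
Then all coordinates lie in $[-1,1]$.

There are two further cells, which have no coordinates: one contains the zero vector, and the *overflow cell* contains all vectors outside $\mathcal N$.

A *scope* for $z$ is a set $Z$ of $d$ pairs that contains $z$. The *$Z$-cell* of $h$ lists the cells of $n_{z'}(h)$ for $z'\in Z$. These counts have at most $2d\Gamma$ coordinates altogether. Let $\psi_Z(h)\in[-1,1]^Q$ list the monomials of degree at most $D$ in those coordinates, padded with zeros.

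### 5.2 Local likelihood tests

**Hypotheses.** Let $\Xi$ be the set of vectors in $[-4,4]^Q$ whose entries are multiples of $\zeta/Q$. A *hypothesis* chooses a scope $Z_z$ for each pair $z$, and a vector $\xi\in\Xi$ for each node $(z,v)$ and each $Z_z$-cell. Its angle function on that node and cell is
$$\theta(h,(z,v))=\langle\xi,\psi_{Z_z}(h)\rangle.$$
We require all its angles to lie in $(0,\pi/2)$, and we denote the hypothesis by $\theta$ as well.

**Confidence set.** A *block* $b$ is specified by a node $(z,v)$, two scopes $Z,Z'$ for $z$, a $Z$-cell and a $Z'$-cell. It contains the queries at that node whose histories have those two cells. The block is *common* to $\theta$ and $\theta'$ if $Z$ and $Z'$ are their scopes for $z$.

Let $\mathcal L^k_b(\theta)$ be the log-likelihood under $\theta$ of the bits observed at queries of $b$ before episode $k$. With $\beta=\ln|\Xi|+6d\Gamma\iota$, define
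$$\Theta^k=\big\{\theta:\ \mathcal L_b^k(\theta)\ge\mathcal L_b^k(\theta')-\beta\ \text{ for all hypotheses $\theta'$ and all $b$ common to $\theta,\theta'$}\big\}.\tag{2}$$

> **Algorithm 1: Optimism with local likelihood tests**
>
> For $k=1,\dots,K$:
> 1. Form $\Theta^k$ by (2).
> 2. Choose $(\theta^k,\pi^k)\in\Theta^k\times\Pi$ to maximize $V_\theta^\pi$. If $\Theta^k$ is empty, choose any hypothesis and policy.
> 3. Play $\pi^k$, and record its queries and bits.

Step 2 is a finite optimization. As in the earlier work, we treat it as an oracle and make no claim about running time.

## 6 Regret Lower Bound

In this section $\Pi$ contains all deterministic history-dependent policies.

**Theorem 5.** Let $A,W\ge2$ and $G,J\ge1$ be integers, let $0<\mathcal V\le1$, and put $U=(W(A-1))^J$. Suppose that
$$S\ge J(W+2)+4,\qquad H\ge16G^2+S,\qquad K\ge GU.$$
For every algorithm there is an LMDP with $M=2^{J-1}G$, $\Gamma=2$, known deterministic rewards and $3\mathcal V/16\le\mathsf{Var}^\star\le\mathcal V/4$, in which
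$$\mathbb E[\mathsf{Regret}(K)]\ge\tfrac1{91}\sqrt{\mathcal V\,G\,U\,K}.$$
If $G=1$, its coupling number is at most $J$.

Three choices of parameters are of interest.

① With $J=1$ and $W=S-6$, the bound is $\Omega(\sqrt{\mathcal VMSAK})$ for $S\ge8$ and every $M$, provided $H\ge16M^2+S$. So on a fixed state and action space, the leading term of Theorem 3 is optimal up to logarithms. The lower bound of Zhou, Wang and Du (2023) does not give this, since it requires $M\le\lfloor S/2\rfloor!$.

② With $G=1$, $J=d$ and $W=\lfloor(S-4)/d\rfloor-2$, the bound is $\Omega_d(\sqrt{\mathcal V(SA)^dK})$ for $S\ge4d+4$ and $M=2^{d-1}$. So the exponent of $SA$ in Theorem 3 is exact.

③ With $W=4$ and $J=\lfloor(S-4)/6\rfloor$, the bound is $\Omega(\sqrt{2^{S/6}\mathcal VMK})$. With hindsight, the dependence on $S$ is polynomial, so losing the labels can cost an exponential factor.

### 6.1 Hard instance construction

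Like Zhou, Wang and Du (2023), we use an encoding phase followed by a guessing phase. We encode in the bias of a coin, so that the encoding needs only three states. The guessing phase is a combination lock in the spirit of Kwon et al. (2021).

**Contexts.** A context is a uniformly random element $(g,x)\in[G]\times\{0,1\}^{J-1}$. We call $g$ its *group*.

**Encoding phase.** At the initial state, action $1$ moves to a state "heads" with probability $g/G$, and otherwise to a state "tails". Both return to the initial state. Every other action enters layer $1$.

**Guessing phase.** Each layer $j\in[J]$ has a chain of $W$ states and two display states, labeled $0$ and $1$. Action $A$ advances along the chain, and stays in place at its end. The other $W(A-1)$ pairs of the chain are *buttons*. Pressing a button leads to a display state. From there the agent moves to the next layer, or to an absorbing state after layer $J$. Any remaining states are unused.

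Each group $g$ has a secret sequence $a_g$ with one button per layer, so there are $U$ possible secrets. In a layer $j<J$, the secret button displays $x_j$. In layer $J$, it displays $1$ with probability
$$\tfrac12+\varepsilon(-1)^{x_1+\dots+x_{J-1}},\qquad \varepsilon=\sqrt{GU/(32K)}\le\tfrac14 .$$
All other buttons display a fresh fair bit.

**The rewards.** Display state $1$ of layer $J$ pays $\sqrt{\mathcal V}$. All other rewards are zero.

## 7 Conclusion

Context in hindsight is not needed for regret that is horizon-free, variance-dependent and of order $\sqrt M$. Its absence affects the dependence on the state and action space, through the coupling number.

Our bounds are tight in $M$ and in $SA$ separately. We have not shown that the product $M(SA)^d$ is necessary, or that the degree of the logarithmic factor must grow with $d\Gamma$. We also leave open whether regret $(SA\iota)^{O(M)}\sqrt K$ is achievable for all fixed $M$ when the coupling number is unrestricted.

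## A Technical lemmas

**Lemma 6 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$.

**Lemma 7.** If $X$ is binomial with parameters $N$ and $p$, then $\mathbb P(|\sqrt X-\sqrt{Np}|\ge t)\le2e^{-t^2}$.

*Proof.* Chernoff's bound gives probability at most $e^{-N\,\mathrm{kl}(q,p)}$ for either tail beyond $Nq$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. ∎

The next lemma combines a truncated Hellinger chain rule (cf. Jayram, 2009; Foster et al., 2024) with a standard variance inequality.

**Lemma 8.** Let $\theta,\theta'$ be angle functions with values in $(0,\pi/2)$, and let $\pi$ be deterministic. Run one episode of $\pi$ in $\theta$, and put
$$Y=\min\Big\{1,\ \sum_x(\theta'(x)-\theta(x))^2\Big\},$$
where the sum is over the queries of the episode. Then
$$V^\pi_{\theta'}-V^\pi_\theta\le14\,\mathbb EY+2\sqrt{14\,\mathbb EY\cdot\mathrm{Var}(R)}.$$

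*Proof.* Let $\Delta_i$ be the difference of the two angles at the $i$-th query. It is determined by the earlier bits. Let $X_i$ be the square root of the likelihood ratio of $\theta'$ to $\theta$ after $i$ bits, and let $X$ be its final value. Then $X_i^2$ is a martingale with mean $1$, and
$$\mathbb E[X_i\mid\text{first $i-1$ bits}]=X_{i-1}\cos\Delta_i.\tag{3}$$

Let $\sigma$ be the first $i\ge0$ at which the episode is over, or $X_i\ge2$, or $\sum_{j\le i+1}\Delta_j^2>1$. This is a bounded stopping time, and $\sum_{i\le\sigma}\Delta_i^2\le Y$. Since $1-\cos\Delta\le\Delta^2/2$,
$$1-\mathbb EX_\sigma=\mathbb E\sum_{i\le\sigma}X_{i-1}(1-\cos\Delta_i)\le\mathbb EY.$$
Hence $\mathbb E(X_\sigma-1)^2=2(1-\mathbb EX_\sigma)\le2\,\mathbb EY$.

Suppose the episode is not over at $\sigma$. If $X_\sigma\ge2$, then $X_\sigma\le2(X_\sigma-1)^2$. Otherwise $Y=1$, so $X_\sigma\le2Y$. In all cases, $X\ge X_\sigma-2(X_\sigma-1)^2-2Y$. It follows that
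$$\mathbb E(X-1)^2=2(1-\mathbb EX)\le14\,\mathbb EY.$$

Finally,
$$V^\pi_{\theta'}-V^\pi_\theta=\mathbb E[(X-1)^2(R-\mathbb ER)]+2\,\mathbb E[(X-1)(R-\mathbb ER)].$$
Use $|R-\mathbb ER|\le1$ for the first term and Cauchy–Schwarz for the second. ∎

## B Skipped proofs

### B.1 Analysis of Algorithm 1

We state four lemmas and derive Theorem 3. Their proofs are in Appendix B.2.

**Realizability.** The first lemma is the main structural result.

**Lemma 9.** There is a hypothesis $\theta^\star$ such that, for every policy, the laws of one episode in the true LMDP and in $\theta^\star$ are within total variation distance $\delta/K$.

Write $Z_z^\star$ for the scopes of $\theta^\star$. A block at a node $(z,v)$ is a *reference block* if its second scope is $Z_z^\star$. Let $N_{\rm bl}$ be the number of reference blocks that contain at least one query from the $K$ episodes.

**Lemma 10.** In the true LMDP, with probability at least $1-\delta$,
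$$N_{\rm bl}\le\overline M\binom{SA}{d}(d\Gamma\iota)^{O(d\Gamma)}.$$

**Good events and optimism.** The next two lemmas concern a run of Algorithm 1 in the environment $\theta^\star$.

**Lemma 11.** With probability at least $1-2\delta$, the following hold for all $k$. First, $\theta^\star\in\Theta^k$. Second, for every $\theta\in\Theta^k$ and every block $b$ common to $\theta$ and $\theta^\star$,
$$\sum_{x\in b\text{ before episode }k}(\theta(x)-\theta^\star(x))^2\le3\beta.$$

**Bounding the prediction errors.** Put $Y_k=\min\{1,\sum_x(\theta^k(x)-\theta^\star(x))^2\}$, where the sum is over the queries of episode $k$.

**Lemma 12.** On the event of Lemma 11, $\sum_kY_k\le140\,\beta\,Q\,N_{\rm bl}\ln(1+KH)$.

**Proof of Theorem 3.** By Lemma 9, a run in the true LMDP and a run in $\theta^\star$ can be coupled to agree with probability at least $1-\delta$. The same lemma shows that $|V^\pi-V^\pi_{\theta^\star}|\le\delta/K$ for each $\pi\in\Pi$, and that the variance of its return in $\theta^\star$ is at most $\mathsf{Var}^\star+\delta/K$.

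In the run in $\theta^\star$, let $\overline Y_k$ be the conditional mean of $Y_k$ given the earlier episodes, and put $T=\sum_k\overline Y_k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{j\le k}(\overline Y_j/2-Y_j))$ is a supermartingale. By Lemma 6, with probability at least $1-\delta$,
$$T\le2\sum_kY_k+2\ln(1/\delta).$$

This inequality, the agreement of the two runs, and the events of Lemmas 10 and 11 hold together with probability at least $1-5\delta$. Assume that they hold. Both $\beta$ and $Q$ are $(d\Gamma\iota)^{O(d\Gamma)}$, so Lemma 12 gives
$$T\le\overline M\binom{SA}{d}(d\Gamma\iota)^{O(d\Gamma)}.$$

Because $\theta^\star\in\Theta^k$, we have $V^{\pi^k}_{\theta^k}\ge V^\star-\delta/K$. Lemma 8 and Cauchy–Schwarz now yield
$$\mathsf{Regret}(K)\le2+\sum_k\big(V^{\pi^k}_{\theta^k}-V^{\pi^k}_{\theta^\star}\big)\le2+14T+2\sqrt{14T(\mathsf{Var}^\star K+1)}.$$
Since $\iota>2$, the constants can be absorbed into $c$. ∎

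### B.2 Proof of the lemmas used in the regret guarantee

**Proof of Lemma 4.** Both $N$ and $N'$ lie in $[\overline N,(1+\gamma)\overline N)$, so $|N'/N-1|\le\gamma$ and $|y_0|\le1$. For $o$ in the support, we have $|\rho'(o)-\rho(o)|\le\gamma$, $\rho(o)\le\sqrt{n(o)}$ and $n(o)\ge1$. Therefore
$$\Big|n'(o)-\frac{N'}Nn(o)\Big|=\frac{N'}{\overline N}\,\big|\rho'(o)^2-\rho(o)^2\big|\le(1+\gamma)\gamma\big(2\sqrt{n(o)}+\gamma\big)\le3\gamma\sqrt{n(o)}.$$
So $|y_o|\le1$. ∎

**Proof of Lemma 9.**

*Step 1: regularizing the prior.* For $n\in\mathcal N$, let $\widehat q^{\,n}$ be its empirical distribution, taken to be uniform if $n=0$. Put
$$q^n=\Big(1-\frac1{2H}\Big)\widehat q^{\,n}+\frac1{2H}\,\mathsf{Unif}(\mathcal O).$$

For a cluster $C$, let $\mu_C$ be the true law of its rows. Let $\mu_C^0$ be the law of $(q^{n_z})_{z\in C}$ when the $n_z$ are independent and uniform on $\mathcal N$. The *regularized LMDP* draws the clusters independently from $\mu'_C=(1-\zeta)\mu_C+\zeta\mu_C^0$.

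Fix a node $(z_0,v)$ with $z_0\in C$. Let $B_0$ and $B_1$ be the sets of outcomes below the two children of $v$. For $n=(n_z)_{z\in C}\in\mathcal N^C$ and $i\in\{0,1\}$, define
$$F_i(n)=\int q_{z_0}(B_i)\prod_{z\in C}\prod_oq_z(o)^{n_z(o)}\,d\mu_C'(q),$$
with $0^0=1$. The prior and the likelihood both factor over clusters. So the angle of the regularized LMDP at this node is
$$\vartheta=\arctan\sqrt{F_1(n)/F_0(n)}.$$

To bound $F_i(n)$ from below, keep only the atom $(q^{n_z})_{z\in C}$. Using $(1-1/(2H))^H\ge1/2$ and (1),
$$\frac{F_i(n)}{\prod_{z,o}\widehat q^{\,n_z}(o)^{n_z(o)}}\ \ge\ \frac{\zeta}{(2|\mathcal N|)^d\cdot2H|\mathcal O|}\ \ge\ \zeta^{d\Gamma+2}\ \ge\ e^{-L}.\tag{4}$$

*Step 2: a holomorphic extension.* Fix a cell other than the overflow cell for each $z\in C$, and let $n_z$ be its center. Let $E=\{(z,o):n_z(o)>0\}$, so that $|E|\le d\Gamma$.

An atom $q$ that vanishes somewhere on $E$ contributes nothing on these cells, and we discard it. For every other atom, define
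$$\lambda_{z,o}=\ln\frac{q_z(o)}{\widehat q^{\,n_z}(o)},\qquad \Lambda_z=-\sum_{o:(z,o)\in E}n_z(o)\lambda_{z,o},\qquad \Lambda=\sum_z\Lambda_z.$$

Since $q_z$ has total mass one, $\sum_on_z(o)e^{\lambda_{z,o}}\le\sum_on_z(o)$, with both sums over the support of $n_z$. Also, $e^t-1-t\ge\frac13\min\{t^2,|t|\}$ for all real $t$. Thus
$$\Lambda_z\ \ge\ \sum_on_z(o)\big(e^{\lambda_{z,o}}-1-\lambda_{z,o}\big)\ \ge\ \frac13\sum_on_z(o)\min\{\lambda_{z,o}^2,|\lambda_{z,o}|\}\ \ge\ 0.$$
For $N\ge1$ we have $\sqrt N|t|\le1+N\min\{t^2,|t|\}$. Hence
$$\sum_{(z,o)\in E}\sqrt{n_z(o)}\,|\lambda_{z,o}|\le d\Gamma+3\Lambda.\tag{5}$$

Let $y$ collect the coordinates of Lemma 4 for the pairs in $C$, and allow them to be complex. Set
$$T_q(y)=3\gamma\Big(-\sum_{z:\,n_z\ne0}y_{z,0}\Lambda_z+\sum_{(z,o)\in E}y_{z,o}\sqrt{n_z(o)}\,\lambda_{z,o}\Big),$$
$$f_i(y)=\int q_{z_0}(B_i)\,e^{-\Lambda+T_q(y)}\,d\mu_C'(q).$$
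Each $f_i$ is a finite sum of exponentials, so it is entire. If $n'$ lies in the fixed cells and has coordinates $y$, then
$$F_i(n')=f_i(y)\prod_{(z,o)\in E}\widehat q^{\,n_z}(o)^{n'_z(o)}.$$
The last product does not depend on $i$. So the angle at $n'$ is $\vartheta(y)=\arctan\sqrt{f_1(y)/f_0(y)}$.

Now let $\|y\|_\infty\le2$. By (5),
$$|T_q(y)|\le6\gamma(d\Gamma+4\Lambda)\le\frac{L+4\Lambda}{100L}.$$
If $\Lambda\le4L$, then $|T_q(y)|\le0.17$, so $|e^{T_q(y)}-1|\le0.19$. If $\Lambda>4L$, then $|T_q(y)|\le\Lambda/2$, so $e^{-\Lambda}|e^{T_q(y)}-1|\le e^{-2L}$. By (4), $f_i(0)\ge e^{-L}$, and $L>6$. Consequently
$$|f_i(y)-f_i(0)|\le0.19f_i(0)+e^{-2L}\le\tfrac14f_i(0).$$

Thus $f_0$ and $f_1$ do not vanish on this polydisc, and their arguments are at most $\arcsin(1/4)$ in absolute value. The principal root $\omega=\sqrt{f_1/f_0}$ is holomorphic and satisfies $|\arg\omega|<\pi/4$.

On that sector, $\arctan$ is holomorphic and $|1+t^2|\ge(1+|t|^2)/\sqrt2$. Integrating $1/(1+t^2)$ along the segment from $0$ to $\omega$ gives $|\arctan\omega|\le\pi/\sqrt2<3$. Therefore $\vartheta$ is holomorphic and bounded by $3$ on $\{\|y\|_\infty<2\}$. For real $y$, it lies in $(0,\pi/2)$.

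*Step 3: polynomial approximation.* The Taylor coefficients of $\vartheta$ are real, and by Cauchy's estimates they are at most $3$ in absolute value. For $\|y\|_\infty\le1$, apply the same estimates to $t\mapsto\vartheta(ty)$. The homogeneous part of degree $j$ is then at most $3\cdot2^{-j}$ in absolute value. Truncation at degree $D$ therefore has error at most $3\cdot2^{-D}\le\zeta$.

Replace the truncated polynomial $p$ by $(1-4\zeta)p+\pi\zeta$, and round its coefficients toward zero to obtain $\xi\in\Xi$. Rounding changes values by at most $\zeta$. On the fixed cells, the result is within $2\zeta$ of
$$(1-4\zeta)\vartheta+\pi\zeta\in[\pi\zeta,\ \pi/2-\pi\zeta].$$
Hence it lies in $(0,\pi/2)$, and it is within $6\zeta$ of $\vartheta$.

We now define $\theta^\star$. The scope of $z_0$ is its cluster, padded arbitrarily to size $d$. On each cell we use the polynomial just constructed, which ignores the added pairs. If a pair of the cluster is in the overflow cell, we use any admissible constant.

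*Step 4: coupling.* The true and regularized priors are within total variation distance $SA\zeta$, so their trajectories can be coupled to agree except with that probability.

Couple the regularized LMDP with $\theta^\star$ bit by bit. The function $\sin^2$ is $1$-Lipschitz. So the probability that they first differ at a query whose counts all lie in $\mathcal N$ is at most $6H\ell\zeta$.

True trajectories have all their counts in $\mathcal N$. If neither failure occurs, all three trajectories therefore agree. Finally, $SA\zeta+6H\ell\zeta\le\delta/K$. ∎

**Proof of Lemma 10.** Given the context $m$ of an episode, draw in advance $H$ independent outcomes from each row. The episode reveals a prefix of each list. Apply Lemma 7 with a union bound over episodes, pairs, outcomes and prefix lengths. With probability at least $1-\delta$, every count vector $n$ that occurs at a pair $z$, with total $N$, satisfies
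$$\Big|\sqrt{n(o)}-\sqrt{NP_m(o|z)}\Big|\le\sqrt\iota\qquad\text{for all }o.\tag{6}$$

Fix a pair $z$ and a scope $Z$ for it. Split the contexts into the classes that Definition 2 provides for $Z\cup Z_z^\star$. Fix one class and a pair $z'\in Z\cup Z_z^\star$, and let $p$ be the row at $z'$ of one member of the class.

In the episodes of this class, every nonzero count vector at $z'$ is supported within the support of $p$. By (6) and $N\le H$, it satisfies $|\sqrt{n(o)}-\sqrt{Np(o)}|\le\sqrt\iota+1$. Multiplying by $\sqrt{\overline N/N}\le1$ gives
$$\Big|\rho(o)-\sqrt{\overline Np(o)}\Big|\le\sqrt\iota+1.$$

There are $O(\iota/\gamma)$ possible values of $\overline N$. Given $\overline N$, each of at most $\Gamma$ outcomes is either absent or has one of $O(\sqrt\iota/\gamma)$ values of $\lfloor\rho(o)/\gamma\rfloor$. So this class visits at most $(O(\iota/\gamma))^{\Gamma+1}$ cells at $z'$. It also visits at most $\Gamma\ell$ nodes of $z$.

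A reference block is determined by $z$, $Z$, a node of $z$, and the cells of at most $2d$ pairs. Therefore
$$N_{\rm bl}\le SA\binom{SA-1}{d-1}\cdot\overline M\cdot\Gamma\ell\cdot\big(O(\iota/\gamma)\big)^{2d(\Gamma+1)}.$$
The claim follows from $SA\binom{SA-1}{d-1}=d\binom{SA}{d}$, $\ell=O(\iota)$ and $1/\gamma=O(d\Gamma\iota)$. ∎

**Proof of Lemma 11.** By (1), the total number of blocks is at most
$$SA|\mathcal O|\,(SA)^{2d}(2|\mathcal N|)^{2d}\le e^{5d\Gamma\iota}.$$
On a block common to $\theta$ and $\theta^\star$, the hypothesis $\theta$ is determined by a single element of $\Xi$.

Fix such a block $b$ and such an element. Let $I$ be the running log-likelihood ratio of $\theta$ to $\theta^\star$ over the queries in $b$. Let $\mathcal E$ be the running sum of squared angle differences over the same queries.

The process $e^I$ is a martingale. By (3) and the inequality $\cos\Delta\le e^{-\Delta^2/2}$ for $|\Delta|\le\pi/2$, the process $e^{(I+\mathcal E)/2}$ is a supermartingale. Apply Lemma 6 and a union bound. By the choice of $\beta$, with probability at least $1-2\delta$,
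$$I\le\beta\qquad\text{and}\qquad I+\mathcal E\le2\beta$$
hold for all such choices and at all times.

The first inequality says that $\theta^\star\in\Theta^k$. If $\theta\in\Theta^k$, then $I\ge-\beta$ at the start of episode $k$, and the second inequality gives $\mathcal E\le3\beta$. ∎

**Proof of Lemma 12.** For a reference block $b$ with scopes $Z$ and $Z_z^\star$, and a query $x=(h,u)\in b$, put
$$\phi_b(x)=(\psi_Z(h),\psi_{Z_z^\star}(h))\in[-1,1]^{2Q}.$$
Let $\Sigma_b^k$ be the identity matrix plus the sum of $\phi_b(x)\phi_b(x)^\top$ over all queries of $b$ before episode $k$.

Suppose that $b$ is common to $\theta^k$ and $\theta^\star$. On $b$ we have $\theta^k-\theta^\star=\langle\eta,\phi_b\rangle$ for a vector with $\|\eta\|_2^2\le32Q$. By Lemma 11 and $Q\le\beta$,
$$\eta^\top\Sigma_b^k\eta\le32Q+3\beta\le35\beta.$$
By Cauchy–Schwarz, the sum of the squared errors in $b$ during episode $k$ is at most $35\beta\,\tau_b^k$, where
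$$\tau_b^k=\operatorname{tr}\big((\Sigma_b^k)^{-1}(\Sigma_b^{k+1}-\Sigma_b^k)\big).$$

A positive semidefinite matrix $B$ satisfies $1+\operatorname{tr}B\le\det(\mathrm{Id}+B)$. Therefore
$$\min\{1,\tau_b^k\}\le2\ln(1+\tau_b^k)\le2\ln\frac{\det\Sigma_b^{k+1}}{\det\Sigma_b^k}.$$

The blocks common to $\theta^k$ and $\theta^\star$ partition the queries. Hence
$$Y_k\le70\beta\sum_b\ln\frac{\det\Sigma_b^{k+1}}{\det\Sigma_b^k},$$
where we may sum over all reference blocks because every term is nonnegative.

The sum over $k$ telescopes, and unvisited blocks contribute zero. A visited block contains at most $KH$ observed queries, so $\ln\det\Sigma_b^{K+1}\le2Q\ln(1+KH)$. This proves the claim. ∎

### B.3 Proof of the regret lower bound

**Proof of Theorem 5.** The construction uses $J(W+2)+4$ states, and every row has support of size at most two. If $G=1$, only the $J$ secret buttons can depend on the context, so the coupling number is at most $J$.

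The return is $0$ or $\sqrt{\mathcal V}$. A policy that completes all layers is rewarded with probability in $[1/4,3/4]$. This gives the bounds on $\mathsf{Var}^\star$.

*The law of an episode.* Condition on the group $g$. The first $J-1$ displayed bits are independent and fair, whichever buttons are pressed. If the pressed sequence is $a_g$, the last bit has mean $1/2+\varepsilon$ when the earlier displayed bits have even parity, and $1/2-\varepsilon$ otherwise.

If the pressed sequence is not $a_g$, the last bit is fair. Indeed, either the last button is wrong, or some $x_j$ is independent of everything observed, which makes the sign of the bias uniform.

Let $p_0$ be the probability of even parity, so that $p_0=1$ if $J=1$ and $p_0=1/2$ otherwise. Let $\varphi_{g,a}(\pi)$ be the probability, in group $g$, that $\pi$ presses the sequence $a$ and sees even parity. This quantity does not depend on the secrets, and $\sum_a\varphi_{g,a}(\pi)\le p_0$. Moreover,
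$$\frac{V^\pi}{\sqrt{\mathcal V}}\le\frac12+\frac\varepsilon G\sum_g\varphi_{g,a_g}(\pi).\tag{7}$$

*The optimal value.* A policy that knows the secrets can flip the coin $8G^2$ times. By Hoeffding's inequality, it then identifies $g$ except with probability $2e^{-4}<1/16$. It presses the secret buttons of the estimated group, except that it presses a different last button when the parity is odd. The horizon is long enough for this policy.

A correct estimate raises the reward probability above $1/2$ by $p_0\varepsilon$. An incorrect one lowers it by at most $(1-p_0)\varepsilon$. Thus
$$\frac{V^\star}{\sqrt{\mathcal V}}\ge\frac12+\varepsilon\Big(p_0-\frac1{16}\Big)\ge\frac12+\frac78p_0\varepsilon.\tag{8}$$

*Change of measure.* We use the argument of Auer et al. (2002). Draw the secrets independently and uniformly. Fix $g$ and the secrets of the other groups.

Let $\mathbb P_a$ be the law of the whole run when $a_g=a$, with the group of each episode appended to the record. Let $\mathbb P_0$ be the corresponding law when all buttons of group $g$ are fair. Let $N_a$ count the episodes of group $g$ in which $a$ is pressed. The chain rule gives
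$$\mathsf{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\mathrm{kl}\big(\tfrac12,\tfrac12+\varepsilon\big)\,\mathbb E_0N_a\le4\varepsilon^2\,\mathbb E_0N_a.$$

Also, $\sum_a\mathbb E_0N_a\le K/G$. By the inequalities of Pinsker and Jensen, the average over $a$ of the total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $\sqrt{2\varepsilon^2K/(GU)}=1/4$. Since $0\le\varphi_{g,a}\le p_0$ and $U\ge2$, for each $k$ we have
$$\frac1U\sum_a\mathbb E_a\,\varphi_{g,a}(\pi^k)\le\frac{p_0}U+\frac{p_0}4\le\frac34p_0.$$

Together with (7) and (8), this shows that the expected regret, averaged over the secrets, is at least
$$\frac{p_0\varepsilon K\sqrt{\mathcal V}}8\ \ge\ \frac{\sqrt{\mathcal VGUK}}{16\sqrt{32}}\ \ge\ \frac{\sqrt{\mathcal VGUK}}{91}.$$
Some choice of the secrets attains at least this average. ∎
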